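# Simultaneous perturbation of the singular values of tensor matricizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Up to transposition, a real $n\times\cdots\times n$ tensor of order $d\ge3$ has $2^{d-1}-1$ matricizations. Hackbusch, Kressner and Uschmajew proved that, for almost every such tensor, the singular values of the $d$ principal matricizations can be perturbed independently, subject only to a common norm. We prove this for all matricizations at once, provided that $d$ is odd and $n\ge4$, or $d\ge8$ is even and $n\ge5$. For $d=4$ and $d=6$ we need $n\ge7$ and $n\ge6$, respectively. For the family of all non-square matricizations, $n\ge4$ suffices in every order. Independence of all matricizations fails for $n\in\{2,3\}$ and $d\ge17$, so mode size four is the exact threshold in odd orders $d\ge17$. The proof uses a complex degeneration that splits the problem into one inverse eigenvalue problem per matricization.

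**Keywords:** Tensors · matricizations · singular values · inverse eigenvalue problems

## 1 Introduction

Each splitting of the modes of a tensor into two groups defines a matrix, whose singular values measure how well the tensor can be compressed across that splitting. Hackbusch and Uschmajew [4] asked how these values are related for the *principal* matricizations, in which one group is a single mode. For identical mode sizes $n\ge2$ and order $d\ge3$, Hackbusch, Kressner and Uschmajew [3, Theorem 2.4] showed that, near almost every tensor, the common norm is the only relation. They proposed more complicated systems of matricizations as an open problem.

Further results on the principal matricizations concern binary tensors [7] and the largest singular values [2]. For complex tensors, the squared principal singular values form a moment cone. Vergne and Walter [8, Appendix A] proved that it has maximal dimension for the formats $a\times b\times c$ with $1<a\le b\le c\le ab$, and a dimension test for general moment cones is given in [1]. Krämer [6] formulated the feasibility problem for arbitrary families of matricizations and identified it with a quantum marginal problem. He reduced the tensor train case to tensors of order three, and noted that such a reduction applies whenever the groups of modes are pairwise nested or disjoint.

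Here we treat all matricizations together, including those whose groups overlap, for which this reduction is not available. Their singular values are exponentially many. For $n=4$ and odd $d$, we prove the independence of a number of singular values of order $4^d/\sqrt d$, for a tensor with $4^d$ entries. The principal matricizations account for $4d$ of them.

### 1.1 Notation

Let $n\ge2$ and $d\ge3$. For $\mathbf X\in(\mathbb C^n)^{\otimes d}$ and $S\subseteq\{1,\dots,d\}$, the matricization $M^{(S)}_{\mathbf X}$ has $m_S=n^{|S|}$ rows, indexed by the modes in $S$. We write

- $G^{(S)}_{\mathbf X}=M^{(S)}_{\mathbf X}(M^{(S)}_{\mathbf X})^T$, so that $G^{(\emptyset)}_{\mathbf X}$ is the sum of the squared entries;
- $\sigma^{(S)}_{\mathbf X}\in\mathbb R^{m_S}$ for the decreasingly ordered singular values, if $\mathbf X$ is real and $|S|\le d/2$;
- $\mathcal T_<=\{S:1\le|S|<d/2\}$ for the family of non-square matricizations;
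- $\mathcal T=\mathcal T_<\cup\{S:|S|=d/2,\ d\notin S\}$, which represents every nontrivial splitting once;
- $p\cdot q=pq^T+qp^T$ for vectors, and $P\cdot Q=\operatorname{span}\{p\cdot q:p\in P,\ q\in Q\}$ for subspaces.

Orthogonality and orthonormality always refer to the *bilinear* form $x^Ty$. "Generic" means belonging to a nonempty Zariski open set.

## 2 Problem statement

Let $\mathscr S$ be the unit sphere of $(\mathbb R^n)^{\otimes d}$. For $\mathcal A\subseteq\mathcal T$ and $\mathbf X\in\mathscr S$, the tuple $\Sigma_{\mathbf X}=(\sigma^{(S)}_{\mathbf X})_{S\in\mathcal A}$ lies in the product $\mathfrak S(\mathcal A)$ of the unit spheres of the spaces $\mathbb R^{m_S}$.

**Definition 2.1.** *Let $\mathfrak F(\mathcal A)=\{\Sigma_{\mathbf X}:\mathbf X\in\mathscr S\}$. The family $\mathcal A$ is called independent if, for almost every $\mathbf X\in\mathscr S$, the tuple $\Sigma_{\mathbf X}$ is an interior point of $\mathfrak F(\mathcal A)$ relative to $\mathfrak S(\mathcal A)$.*

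The theorem of [3] says that the singletons form an independent family. Independence passes to subfamilies, so the strongest form of the question is the following.

**Problem 2.2.** *For which $n$ and $d$ is the full family $\mathcal T$ independent?*

Our main result is:

**Theorem 2.3.** *Let $d\ge3$ and $n\ge2$.*

*(i) If $n\ge4$, then $\mathcal T_<$ is independent. In particular, $\mathcal T$ is independent if $n\ge4$ and $d$ is odd.*

*(ii) If $d$ is even and $(2-4/n)^{d/2}\ge2$, then $\mathcal T$ is independent. The condition means $n\ge7$ for $d=4$, $n\ge6$ for $d=6$, and $n\ge5$ for $d\ge8$.*

*(iii) If $n\in\{2,3\}$ and $d\ge17$, then $\mathfrak F(\mathcal T)$ has no interior point.*

Part (iii) is a parameter count, which we give first. The set $\mathfrak F(\mathcal T)$ is semialgebraic of dimension less than $n^d$, whereas $\dim\mathfrak S(\mathcal T)=\sum_{S\in\mathcal T}(m_S-1)$. Keep only the sets of size $s=\lfloor d/2\rfloor$ and use $\binom{2k}{k}\ge4^k/(2\sqrt k)$. For $n\le3$ this gives

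$$
\frac{\dim\mathfrak S(\mathcal T)}{n^d}\ge\Big(\frac43\Big)^s(1-2^{-s})\times
\begin{cases}1/(4\sqrt s),&d=2s,\\ 1/(3\sqrt{s+1}),&d=2s+1.\end{cases}
$$

The right side exceeds one for $s\ge9$ in the first case and for $s\ge8$ in the second. This proves (iii).

### 2.1 Equivalent formulation using power sums

As in [3], we pass to a polynomial map and look for one point of full rank. The Gram matrices themselves are now related by partial traces, so we use

$$
f(\mathbf X)=\Big(G^{(\emptyset)}_{\mathbf X},\ \big(\operatorname{tr}[(G^{(S)}_{\mathbf X})^k]\big)_{S\in\mathcal A,\ 2\le k\le m_S}\Big).
$$

**Proposition 2.4.** *The family $\mathcal A$ is independent if and only if $f'$ is surjective at some complex tensor.*

*Proof.* Suppose that $f'$ is surjective somewhere. Then one of its maximal minors is a nonzero homogeneous real polynomial, and the components of $f$ are algebraically independent. Since $\operatorname{tr}G^{(S)}_{\mathbf X}=G^{(\emptyset)}_{\mathbf X}$, Newton's identities show that the determinant and the discriminant of each $G^{(S)}_{\mathbf X}$ are nonzero homogeneous polynomials too.

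Hence, at almost every $\mathbf X\in\mathscr S$, the real map $f$ is a submersion and each $\sigma^{(S)}_{\mathbf X}$ has distinct positive entries. Any tuple in $\mathfrak S(\mathcal A)$ close to $\Sigma_{\mathbf X}$ consists of positive decreasing vectors. The power sums of their squared entries are attained by $f$ at a nearby tensor of norm one. By Newton's identities, that tensor has the prescribed singular values.

Conversely, the power sums are local coordinates wherever the singular values are positive and distinct. Independence and homogeneity therefore give an interior point in the range of $f$, and Sard's theorem applies. □

### 2.2 Sufficient conditions

Let $L$ be a space of complex symmetric $m\times m$ matrices of trace zero. We call a symmetric matrix $G$ *$L$-regular* if the functionals

$$
\ell\mapsto\operatorname{tr}(G^k\ell),\qquad k=1,\dots,m-1,
$$

are linearly independent on $L$. This condition is Zariski open, and it is invariant under $G\mapsto\alpha G+\beta I$ for $\alpha\ne0$.

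For a vector $v$, put $\varphi_v(\ell)=v^T\ell v$. If $G$ has simple spectrum, it has an orthonormal eigenbasis $v_1,\dots,v_m$, and the Vandermonde determinant shows that

$$
G\text{ is }L\text{-regular}\iff\dim\operatorname{span}\{\varphi_{v_1}|_L,\dots,\varphi_{v_m}|_L\}=m-1.\tag{2.1}
$$

The next proposition separates the matricizations from one another. Assume that $\mathcal A_0=\mathcal A\cup\{\emptyset\}$ is closed under taking subsets. Choose a decomposition $\mathbb C^n=Y_j\oplus Y_j'$ in each mode and set

$$
E_T=\bigotimes_{j\in T}Y_j\otimes\bigotimes_{j\notin T}Y_j',\qquad
\mathcal K=\bigoplus_{T\notin\mathcal A_0}E_T,\qquad
Y_S=\bigotimes_{j\in S}Y_j.
$$

Suppose that we are given a tensor

$$
0\ne\mathbf Z\in\mathcal K\cap(Y_1^\perp\otimes\cdots\otimes Y_d^\perp).\tag{2.2}
$$

For $S\in\mathcal A$, let $U_S$ be the column space of $M^{(S)}_{\mathbf Z}$, and define

$$
L_S=U_S\cdot Y_S,\qquad
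\mathcal G_S=\{G^{(S)}_{\mathbf X}:\mathbf X\in\mathcal K\}+U_S\cdot\mathbb C^{m_S}.
$$

The matrices in $L_S$ have trace zero because $U_S\perp Y_S$.

**Proposition 2.5.** *If $\mathcal G_S$ contains an $L_S$-regular matrix for every $S\in\mathcal A$, then $\mathcal A$ is independent.*

*Proof.* Contracting a mode in $T\setminus S$ gives

$$
M^{(S)}_{\mathbf Z}(M^{(S)}_{\mathbf H})^T=0\qquad\text{if }\mathbf H\in E_T,\ T\not\subseteq S.\tag{2.3}
$$

For $S\in\mathcal A_0$, this product therefore vanishes on all of $\mathcal K$, and in particular at $\mathbf Z$. So for $\mathbf X\in\mathcal K$ and arbitrary $\mathbf H$, the Gram matrix of $\varepsilon^{-1}\mathbf Z+\mathbf X+\varepsilon\mathbf H$ is polynomial in $\varepsilon$. Its value at $\varepsilon=0$ is

$$
\Gamma_S(\mathbf X,\mathbf H)=G^{(S)}_{\mathbf X}+M^{(S)}_{\mathbf Z}(M^{(S)}_{\mathbf H})^T+M^{(S)}_{\mathbf H}(M^{(S)}_{\mathbf Z})^T.
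$$

Thus $f_\varepsilon(\mathbf X,\mathbf H)=f(\varepsilon^{-1}\mathbf Z+\mathbf X+\varepsilon\mathbf H)$ extends polynomially to $\varepsilon=0$.

The range of $\Gamma_S$ is $\mathcal G_S$. Since finitely many nonempty Zariski open sets intersect, there is one point $(\mathbf X,\mathbf H)$ at which $\Gamma_S$ is $L_S$-regular for every $S\in\mathcal A$. At this point, differentiate $f_0$ with respect to the components of $\mathbf H$ in $E_T$, $T\in\mathcal A_0$. By (2.3), the Jacobian is block triangular when the sets are ordered by size.

The diagonal block for $\emptyset$ is nonzero, because $\mathbf Z\ne0$ is orthogonal to every $E_T$ with $T\ne\emptyset$. For $S\in\mathcal A$, the matrix $M^{(S)}_{\mathbf Z}$ annihilates every product vector with a factor in some $Y_j$, $j\notin S$. It therefore maps $\bigotimes_{j\notin S}Y_j'$ onto $U_S$. Hence the variations of $\Gamma_S$ along $E_S$ form exactly the space $L_S$. The derivative of $\operatorname{tr}\Gamma_S^k$ in the direction $\ell$ is $k\operatorname{tr}(\Gamma_S^{k-1}\ell)$, so the diagonal block for $S$ is surjective.

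It follows that $f_0'$ is surjective, and so is $f_\varepsilon'$ for small $\varepsilon\ne0$. The chain rule and Proposition 2.4 finish the proof. □

To find regular matrices we use a symmetric variant of a result of Helton, Rosenthal and Wang [5] on eigenvalue completion. The idea of conjugating a subspace until it projects onto the diagonal comes from their work.

**Lemma 2.6.** *Let $L$ be as above, with $\dim L\ge m-1$. Every linear space $\mathcal N$ of symmetric $m\times m$ matrices of codimension at most $m-2$ contains an invertible $L$-regular matrix with simple spectrum.*

*Proof.* For a linear space $\mathcal M$ of symmetric matrices and $Q\in SO_m(\mathbb C)$, let

$$
\Lambda_{\mathcal M}(Q)=\{\lambda\in\mathbb C^m:Q\operatorname{diag}(\lambda)Q^T\in\mathcal M\}.
$$

These spaces form a vector bundle over the Zariski open set where their dimension is minimal. We claim that, if this dimension is at least two, then for generic $Q$ the space contains a vector with distinct nonzero entries.

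Indeed, some functional $\lambda_i-\lambda_j$, and some functional $\lambda_k$, is nonzero on $\Lambda_{\mathcal M}(Q)$ for generic $Q$. Multiplying $Q$ on the right by signed permutation matrices of determinant one gives the same for all $i\ne j$ and all $k$. The claim follows because $SO_m(\mathbb C)$ is irreducible.

Now let $\delta_Q:L\to\mathbb C^m$ send $\ell$ to the diagonal of $Q^T\ell Q$. The annihilator of its range is $\Lambda_{L^\perp}(Q)$, where $L^\perp$ refers to the trace form. Suppose that the generic rank of $\delta_Q$ is at most $m-2$. Choose a generic $Q$, and change coordinates so that $Q=I$. By the claim, $L^\perp$ contains a diagonal matrix $A$ with distinct entries. Also, $\delta_I$ has a kernel vector $\ell\ne0$.

For skew-symmetric $K$, put $Q(t)=e^{tK}$. Since the rank is locally constant, $\ell$ extends to a differentiable curve $\ell(t)\in\ker\delta_{Q(t)}$. Differentiate $\operatorname{tr}(AQ(t)^T\ell(t)Q(t))=0$ at $t=0$. Using $A\in L^\perp$, we get $\operatorname{tr}([A,\ell]K)=0$. As $[A,\ell]$ is skew-symmetric and $K$ is arbitrary, $[A,\ell]=0$. So $\ell$ is diagonal with zero diagonal, a contradiction.

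Thus $\delta_Q$ has rank $m-1$ for generic $Q$. Since $\dim\Lambda_{\mathcal N}(Q)\ge2$, the claim and (2.1) prove the lemma. □

## 3 Proof of Theorem 2.3 (i) and (ii)

Let $\mathcal A=\mathcal T_<$ in case (i) and $\mathcal A=\mathcal T$ in case (ii). In both cases $\mathcal A_0$ is closed under taking subsets.

**General construction.** Choose a basis $a,\bar a,b,c_1,\dots,c_{n-3}$ of $\mathbb C^n$ whose only nonzero products are

$$
a^T\bar a=\bar a^Ta=b^Tb=c_i^Tc_i=1.
$$

We call these vectors *letters* and their tensor products *words*. For a word $r$, let $\bar r$ be obtained by exchanging $a$ and $\bar a$. For words $r,q$, the product $r^Tq$ is $1$ if $q=\bar r$ and $0$ otherwise.

In an *ordinary* mode, the letters $\bar a$ and $b$ have weight one and the others have weight zero. All modes are ordinary, except that in case (ii) mode $d$ is *special*: there $\bar a$ has weight two and all other letters have weight zero. The weight $w(r)$ of a word is the sum of the weights of its letters.

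Let $Y_j$ be spanned by the letters of weight zero and $Y_j'$ by the others. Then $Y_j^\perp=\operatorname{span}\{a,b\}$ in an ordinary mode, and $Y_d^\perp=\operatorname{span}\{a\}$ in the special mode. Moreover,

$$
\mathcal K=\operatorname{span}\{\text{words of weight at most }d/2\}.\tag{3.1}
$$

In case (i) this is immediate. In case (ii), a word in $E_T$ has weight $d-|T|$ if $d\in T$ and weight $d-|T|+1$ otherwise. This is at most $d/2$ exactly when $T\notin\mathcal A_0$.

Let $\mathbf Z$ be a generic combination of the words in $\bigotimes_jY_j^\perp$ with fewer than $d/2$ letters $b$. It satisfies (2.2). If $S\in\mathcal A$ and its complement contain $k$ and $k'$ ordinary modes, then

$$
\dim U_S=2^{\min(k,k')}.
$$

The upper bound is clear. It is attained by placing $a\otimes b+b\otimes a$ on $\min(k,k')<d/2$ disjoint pairs of ordinary modes across the splitting, and $a$ elsewhere.

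The intersection $U_S\cap Y_S$ lies in the line spanned by $a\cdots a$. The kernel of $U_S\otimes Y_S\to U_S\cdot Y_S$ is the second exterior power of this intersection, and so it vanishes. With $s=|S|$, we obtain

$$
\dim L_S=\begin{cases}
(2n-4)^s,&s<d/2\text{ and all modes of }S\text{ are ordinary},\\
(2n-4)^{s-1}(n-1),&S\text{ contains the special mode},\\
\tfrac12(2n-4)^s,&s=d/2.
\end{cases}
$$

In each case

$$
\dim L_S\ge n^s-1.\tag{3.2}
$$

The first case uses $n\ge4$, and the third is the hypothesis of (ii). In the second we have $n\ge5$, and (3.2) follows by induction from $2n-4\ge n+1$ and $(n+1)(n^s-1)\ge n^{s+1}-1$.

By Proposition 2.5, it remains to prove the following.

**Theorem 3.1.** *For this construction, $\mathcal G_S$ contains an $L_S$-regular matrix for every $S\in\mathcal A$.*

Fix $S$ and drop it from the notation. Put $s=|S|$, $m=n^s$ and $V=(\mathbb C^n)^{\otimes s}$. From now on, words in $V$ are weighted as if all modes were ordinary. Let $F_p\subseteq V$ be spanned by the words of weight at most $p$.

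If $s<d/2$, choose $s$ ordinary modes outside $S$ and put the letter $c_1$ in the remaining modes outside $S$. This shows that

$$
MM^T\in\mathcal G\quad\text{for all }M\in\operatorname{span}\{rq^T:r,q\text{ words in }V,\ w(r)+w(q)\le s\}.\tag{3.3}
$$

Indeed, the corresponding words of length $d$ have true weight at most $s$, or at most $s+1\le d/2$ if $S$ contains the special mode.

For $n\ge5$ we will use the Cholesky factorization in the following form.

**Lemma 3.2.** *Let $F_0'\subseteq\dots\subseteq F_s'=V'$ be complex vector spaces, let $\rho\le\dim V'$, and let $p_1,\dots,p_\rho\in\{0,\dots,s\}$ satisfy*

$$
\#\{i:p_i\ge p\}\ge\dim(V'/F'_{p-1}),\qquad p=1,\dots,s.
$$

*Then the sums $\sum_ix_i\otimes x_i$ with $x_i\in F'_{p_i}$ are Zariski dense among the symmetric elements of $V'\otimes V'$ of rank at most $\rho$.*

*Proof.* Order the $p_i$ decreasingly. Choose a basis $e_1,e_2,\dots$ in which every $F'_p$ is spanned by a final segment. The hypothesis gives $\dim(V'/F'_{p_i})<i$, so $e_k\in F'_{p_i}$ for all $k\ge i$. A generic symmetric matrix of rank $\rho$ has nonzero leading principal minors up to order $\rho$. It therefore equals $CC^T$ for a lower trapezoidal matrix $C$ with $\rho$ columns. Take these columns as the $x_i$. □

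### 3.1 Theorem 3.1 for non-square matricizations, $n\ge5$

The vectors $(a+\bar a)/\sqrt2$, $\mathrm i(a-\bar a)/\sqrt2$, $b,c_1,\dots,c_{n-3}$ are orthonormal. Let $v_1,\dots,v_m$ be their $s$-fold tensor products, and let $p_i$ count the factors of $v_i$ that belong to $\{c_1,\dots,c_{n-3}\}$. Then $v_i\in F_{s-p_i}$. Applying (3.3) to $M=\sum_ix_iv_i^T$ shows that

$$
\sum_ix_ix_i^T\in\mathcal G\qquad\text{whenever }x_i\in F_{p_i}.
$$

The number $\#\{i:p_i\ge p\}$ counts the strings of length $s$ over $n$ symbols with at least $p$ entries in a fixed set of size $n-3$. The number $\dim(V/F_{p-1})$ is the same count for a set of size two. Since $n-3\ge2$, Lemma 3.2 shows that $\mathcal G$ is dense in the space of all symmetric matrices. By (3.2) and Lemma 2.6, it contains an $L$-regular matrix.

### 3.2 Theorem 3.1 for square matricizations

Here $s=d/2$ and $R:=\dim U=2^{s-1}$. The columns are indexed by words $q$ with $s-1$ ordinary letters followed by one letter in the special mode. Using their true weights, put $h(q)=\max(w(q),w(\bar q))$, and define

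$$
B_s(j)=\#\{q:h(q)\ge j\},\qquad
A_s(j)=\dim F_{s-j}=\sum_{i\ge j}\binom si(n-2)^i2^{s-i}.
$$

**Lemma 3.3.** *Under the hypothesis of Theorem 2.3 (ii), $B_s(j)\le\dim(U+F_{s-j})$ for $j=1,\dots,s$.*

We first deduce Theorem 3.1 from the lemma. Exactly $2R$ column words have $h(q)>s$, namely those in $\{\bar a,b\}^{s-1}\bar a$ and in $\{a,b\}^{s-1}a$. For the others, choose an orthonormal basis of each space $\operatorname{span}\{q,\bar q\}$. This gives orthonormal vectors $v_1,\dots,v_{m-2R}$, to which we assign the numbers $p_i=s-h(q)$. By (3.1), $\sum_ix_iv_i^T$ is the matricization of an element of $\mathcal K$ whenever $x_i\in F_{p_i}$.

Apply Lemma 3.2 to $V/U$ and the images of the $F_p$. Its hypothesis for $p=s-j+1$ is Lemma 3.3. The set $\mathcal G$ is invariant under adding elements of $U\cdot V$, and $U\cdot V$ is the kernel of the restriction of symmetric forms to $U^\perp=(V/U)^*$. Hence the Zariski closure of $\mathcal G$ contains every symmetric matrix whose restriction to $U^\perp$, as a bilinear form, has rank at most $m-2R$.

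The symmetric matrices $N$ with $NU\subseteq U^\perp$ form a space of codimension $R(R+1)/2\le4^{s-1}\le m-2$. By (3.2) and Lemma 2.6, one of them is invertible, has simple spectrum and is $L$-regular. By (2.1), $N^{-1}$ is $L$-regular too. The radical of its restriction to $U^\perp$ contains $NU$, so this restriction has rank at most $m-2R$. Thus the closure of $\mathcal G$ meets the open set of $L$-regular matrices, and so does $\mathcal G$.

*Proof of Lemma 3.3.* Prefixing a letter $c_i$ leaves $h$ unchanged, and prefixing one of the other three letters increases it by at most one. For $n\ge5$ and $1\le j\le s$, this gives

$$
\begin{aligned}
B_{s+1}(j)&\le(n-3)B_s(j)+3B_s(j-1)\le2B_s(j)+(n-2)B_s(j-1),\\
A_{s+1}(j)&=2A_s(j)+(n-2)A_s(j-1).
\end{aligned}\tag{3.4}
$$

Also $A_s(0)=B_s(0)=n^s$. A column word has weight at least $s$ exactly when it ends in $\bar a$ and has at most one letter of weight zero. With $x=(n-2)/2$, it follows that

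$$
B_s(s)=2^s\big(1+(s-1)x\big),\qquad A_s(s)=2^sx^s.
$$

Hence $B_s(s)\le A_s(s)$ for all $s\ge1$ if $n\ge6$, and for all $s\ge5$ if $n=5$. For $n\ge6$, induction with (3.4) gives $B_s(j)\le A_s(j)$ for all $j\le s$.

For $n=5$ only $s\ge4$ occurs. At $s=4$, the pairs $(w(q),w(\bar q))$ have the generating polynomial $(2+y+z+yz)^3(3+y^2+z^2)$, which gives:

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $B_4(j)$ | 601 | 457 | 243 | 88 |
| $A_4(j)$ | 609 | 513 | 297 | 81 |

For $j=4$ we use $\dim(U\cap F_0)\le1$, so that $\dim(U+F_0)\ge8+81-1=88$. This settles $s=4$. Next, (3.4) gives $B_5(j)\le A_5(j)$ for $j\le3$, as well as

$$
B_5(4)\le2\cdot88+3\cdot243=905<1053=A_5(4).
$$

Since $B_5(5)\le A_5(5)$, the induction can start at $s=5$. □

### 3.3 Theorem 3.1 for $n=4$

This occurs only in case (i). Write $c=c_1$. Then $U$ is spanned by the words in $\{a,b\}^s$, $Y$ is spanned by those in $\{a,c\}^s$, and $\dim L=m$. Consider

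$$
\mathcal N=\operatorname{span}\{r\cdot q:r,q\text{ words},\ w(r)\le w(\bar q)\}.
$$

It suffices to find an $L$-regular matrix in $\mathcal N$. To see this, let $\pi$ act on words by exchanging $a\leftrightarrow\bar a$ and $b\leftrightarrow c$. Then $w(\pi(r))=s-w(r)$, and $O=\sum_r r\,\pi(r)^T$ satisfies $OO^T=I$. Every element of $\mathcal N$ has the form $P+P^T$, where $P$ is a combination of matrices $rq^T$ with $w(r)\le w(\bar q)$. Since $rq^TO=r\,\pi(\bar q)^T$, we may apply (3.3) to $M=(I+\varepsilon P)O$ and obtain

$$
I+\varepsilon(P+P^T+\varepsilon PP^T)\in\mathcal G.
$$

If $P+P^T$ is $L$-regular, then so is this matrix for small $\varepsilon\ne0$.

Put $W=U+Y$. Words $y\in Y$ and $u\in U$ have $w(y)=0$ and $w(\bar u)=s$, so

$$
W\cdot V\subseteq\mathcal N.\tag{3.5}
$$

We split $V$ into mutually orthogonal nondegenerate subspaces:

- $V_0=\operatorname{span}\{\alpha,\bar\alpha,\beta,\gamma\}$, where $\alpha=a\cdots a$, $\beta=b\cdots b$ and $\gamma=c\cdots c$;
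- $V_u=\operatorname{span}\{u,\bar u,y,\bar y\}$ for each $u\in\{a,b\}^s\setminus\{\alpha,\beta\}$, where $y=y(u)$ is obtained from $u$ by the substitution $a\mapsto c$, $b\mapsto a$;
- $V_*$, spanned by the remaining words, which contain both $a$ and $\bar a$, or both $b$ and $c$.

We build a regular matrix by coupling these spaces in three steps. For $s=1$ only the first step is needed.

The couplings use first-order perturbation theory. Let $G_1,G_2$ be symmetric matrices supported on orthogonal nondegenerate subspaces, such that $G_1+G_2$ has simple spectrum on their sum. Let $v_k$ be orthonormal eigenvectors of $G_2$ in the second subspace, with eigenvalues $\mu_k$. For vectors $x_k$ in the first subspace, consider

$$
G_1+G_2+\varepsilon\sum_k t_k\cdot v_k,\qquad t_k=(\mu_kI-G_1)x_k.\tag{3.6}
$$

For small $\varepsilon$ the spectrum on the sum stays simple, and substitution shows that there are eigenvectors

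$$
v_k+\varepsilon x_k+O(\varepsilon^2).
$$

The other eigenvectors differ from those of $G_1$ by $O(\varepsilon)$. By (3.5), the matrix (3.6) lies in $\mathcal N$ if $G_1,G_2\in\mathcal N$ and all $t_k\in W$.

**Step 1: the space $V_0$.** Let $W_0=\operatorname{span}\{\alpha,\beta,\gamma\}=\alpha^\perp\cap V_0$. The space $W_0\cdot V_0\subseteq\mathcal N$ is a hyperplane in the symmetric matrices on $V_0$. The space

$$
L_0=\operatorname{span}\{\alpha,\beta\}\cdot\operatorname{span}\{\alpha,\gamma\}\subseteq L
$$

has dimension four. By Lemma 2.6, a generic $G_0\in W_0\cdot V_0$ is $L_0$-regular with simple spectrum on $V_0$. It also satisfies

$$
G_0\alpha=g_0\alpha+g_1\beta+g_2\gamma,\qquad g_1g_2\ne0.
$$

**Step 2: the spaces $V_u$.** Since $w(\bar y)=w(u)$, the matrix

$$
\Pi_u=uu^T+yy^T+\bar y\cdot\bar u
$$

belongs to $\mathcal N$. It acts as the cycle $u\mapsto\bar y\mapsto y\mapsto\bar u\mapsto u$. Its eigenvalues on $V_u$ are the fourth roots of unity $\omega$, and the corresponding eigenvectors satisfy

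$$
u^Tv\ne0,\qquad y^Tv=\omega^2u^Tv.
$$

The identity $u\cdot\bar u+y\cdot\bar y$ of $V_u$ also lies in $\mathcal N$. Add multiples of these identities to the $\Pi_u$ so that all eigenvalues, including those of $G_0$, become distinct. Apply (3.6) with $G_1=G_0$ and with $G_2$ the sum of the shifted blocks.

For an eigenvalue $\mu$ and $x\in V_0$, the requirement $(\mu I-G_0)x\in W_0$ reads

$$
(\mu-g_0)\,\alpha^Tx=g_1\,\beta^Tx+g_2\,\gamma^Tx.
$$

We meet it by choosing

$$
(\alpha^Tx,\beta^Tx,\gamma^Tx)=
\begin{cases}(0,\ g_2,\ -g_1),&\omega\in\{1,\mathrm i\},\\ (1,\ (\mu-g_0)/g_1,\ 0),&\omega\in\{-1,-\mathrm i\}.\end{cases}
$$

Let $L_u\subseteq L$ be spanned by $u\cdot\alpha$, $u\cdot\gamma$, $\alpha\cdot y$ and $\beta\cdot y$. On these four matrices, the functional $\varphi$ of a perturbed eigenvector from $V_u$ takes the values

$$
2\varepsilon\,(u^Tv)\,\big(\alpha^Tx,\ \gamma^Tx,\ \omega^2\alpha^Tx,\ \omega^2\beta^Tx\big)+O(\varepsilon^2).
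$$

Up to nonzero factors, the four leading rows are $(0,-g_1,0,\pm g_2)$ and $(1,0,\pm1,*)$. They are linearly independent. The same functionals are $O(\varepsilon^2)$ on $L_0$ and on $L_{u'}$ for $u'\ne u$. The functionals coming from $V_0$ have rank three on $L_0$ in the limit $\varepsilon\to0$, and are $O(\varepsilon)$ on each $L_u$.

After dividing the functionals from the $V_u$ by $\varepsilon$, the matrix of all these values therefore has a block diagonal limit. Its rank is $\dim C-1$, where $C=V_0\oplus\bigoplus_uV_u$. Fix a small $\varepsilon\ne0$ and call the resulting matrix $G_C\in\mathcal N$. It has simple spectrum on $C$, and the functionals of its eigenvectors in $C$ have rank $\dim C-1$ on $L$. The rank cannot be larger, because $L$ is supported on $C$ and has trace zero.

**Step 3: the space $V_*$.** We need two facts.

*(a) A generic monic polynomial of degree $\rho=\dim V_*$ is the characteristic polynomial on $V_*$ of a matrix in $\mathcal N$ supported on $V_*$.*

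All words in $V_*$ have positive weight. The word $z=bc\cdots c=\bar z$ has weight one, so $z\cdot V_*\subseteq\mathcal N$. From each pair $\{r,\bar r\}$ of distinct words in $V_*$, select one word $r$ with $w(r)\le w(\bar r)$. Then

$$
\sum_{q=\bar q}\theta_q\,qq^T+\sum_r\big(\theta_r\,r\cdot\bar r+\nu_r\,rr^T+z\cdot\bar r\big)\in\mathcal N,
$$

where $q$ runs over the words in $V_*$ with $q=\bar q$. A Schur complement gives the characteristic polynomial

$$
\chi(\lambda)=\prod_{q=\bar q\ne z}(\lambda-\theta_q)\prod_r(\lambda-\theta_r)^2\Big(\lambda-\theta_z-\sum_r\frac{\nu_r}{(\lambda-\theta_r)^2}\Big).
$$

Take all $\nu_r=0$ and all $\theta$ distinct. The $\rho$ partial derivatives of $\chi$, divided by $-\chi$, are then

$$
\frac1{\lambda-\theta_q},\qquad\frac2{\lambda-\theta_r},\qquad\frac1{(\lambda-\theta_r)^2(\lambda-\theta_z)}.
$$

Their poles show that they are linearly independent. This proves (a).

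*(b) Let $\mu\in\mathbb C$, and let $\xi$ be a linear form on $W$ with $\xi(\mu\alpha-G_0\alpha)=0$. Then there is $x\in C$ such that $x^T|_W=\xi$ and $(\mu I-G_C)x\in W$.*

The space $D=W^\perp\cap C$ is spanned by $\alpha$ and the words $u,y$ of the blocks $V_u$. We have $D\subseteq W=D^\perp\cap C$. The second condition on $x$ thus means $x\perp(\mu I-G_C)D$. So $x$ exists if $\xi$ vanishes on $W\cap(\mu I-G_C)D$.

For $e\in D$, the vector $(\mu I-G_C)e$ lies in $W$ exactly when $G_Ce\perp D$. Matrices in $W\cdot V$ vanish as bilinear forms on $D$, so only the terms $\bar y\cdot\bar u$ of $G_C$ contribute to its form on $D$. They pair each $u$ with $y(u)$, and the radical of the form is therefore spanned by $\alpha$. Since $G_C\alpha=G_0\alpha$, the intersection above is spanned by $\mu\alpha-G_0\alpha$. This proves (b).

To finish, let $L'\subseteq L$ be the common kernel of the functionals from Step 2. Its dimension is $m-\dim C+1=\rho+1$. Every $\ell\in L\subseteq W\cdot W$ defines a quadratic form on $W^*$, by $(p\cdot q)(\xi)=2\xi(p)\xi(q)$, and this form is nonzero if $\ell\ne0$. Hence the evaluations at generic $\xi_1,\dots,\xi_\rho\in W^*$ are linearly independent on $L'$.

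Since $\alpha$ and $G_0\alpha$ are linearly independent, the numbers

$$
\mu_k=\xi_k(G_0\alpha)/\xi_k(\alpha)
$$

form a generic tuple. In particular they are distinct and avoid the spectrum of $G_C$. By (a), they are the eigenvalues on $V_*$ of some $G_*\in\mathcal N$ supported on $V_*$. Choose $x_k$ by (b), and form the matrix (3.6) with $G_1=G_C$ and $G_2=G_*$. It lies in $\mathcal N$.

Because $V_*\perp W$, the functionals of its new eigenvectors are

$$
\ell\mapsto\varepsilon^2\ell(\xi_k)+O(\varepsilon^3).
$$

The others converge to the functionals from Step 2. For small $\varepsilon\ne0$, the total rank on $L$ is therefore $\dim C-1+\rho=m-1$. By (2.1), the matrix is $L$-regular.

This completes the proofs of Theorems 3.1 and 2.3. □

## 4 Conclusions and open problems

For every order $d\ge3$ and mode size $n\ge7$, the common norm is the only local relation among the singular values of all matricizations of almost every $n\times\cdots\times n$ tensor. In particular, this holds for the tensor train and hierarchical Tucker singular values of all dimension trees at the same time. The bound improves to $n\ge5$ for even $d\ge8$. For odd $d$ it improves to $n\ge4$, which is optimal when $d\ge17$.

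For $n\ge4$, our argument leaves Problem 2.2 open only for $n=4$ with $d$ even, and for the three pairs $(d,n)=(4,5),(4,6),(6,5)$. In these cases the non-square matricizations are independent, but our spaces $L_S$ for the square ones are too small. We have not treated unequal mode sizes, nor determined which subfamilies of $\mathcal T$ are independent for $n\le3$.
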